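\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\bm}{\boldsymbol}
\newcommand{\ee}{\mathsf{e}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Near-Field Sparsity on Constant-Modulus Unitary Dictionaries:
A Kakeya Phase Mask and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near-field channels are block-sparse on a discrete Fourier transform (DFT)
matrix multiplied by a quadratic phase mask. For a half-wavelength linear
array with $N$ antennas, a path from beyond the Fresnel distance occupies
$\mathcal O(\sqrt N)$ coefficients. In this paper, we determine how far this
count can be reduced when a fixed fraction of the energy of every such path
must be retained. If the coefficients must form one block, no unitary
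dictionary improves on the order $\sqrt N$. If the number of blocks is
unrestricted, the optimal order over all constant-modulus unitary
dictionaries is $\sqrt N/\ln N$. It is attained by the DFT matrix with an
explicit phase mask derived from a Kakeya set. Both statements hold for exact
spherical waves. Under the usual second-order wavefront model, we further
obtain the optimal order as a joint function of the number of blocks, the
peak power of the atoms and the number of dictionaries. Under the same model,
$\sqrt N/\ln N$ is also the optimal order for phase-masked DFT dictionaries
on square planar arrays. The new mask lowers the number of Gaussian pilots
sufficient for a block restricted isometry property from
$\mathcal O(\sqrt N)$ to $\mathcal O(\sqrt N/\ln N)$ per path. All gains are
asymptotic in $N$.
\end{abstract}

\section{Introduction}
A user of an extremely large-scale antenna array (ELAA) may be close enough
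for the wavefront to curve across the aperture. Each path is then described
by a distance as well as an angle, and its energy spreads over many DFT
beams. Compressed channel estimation therefore depends on finding a
dictionary that keeps such paths sparse.

The polar-domain dictionary of~\cite{CuiDai} samples both parameters, at the
price of many correlated atoms. Sub-array models~\cite{ChenYan} treat the
wave as planar on short pieces of the array. The orthogonal codebook
of~\cite{LiuYu} is built from a preliminary estimate of the user location.
Unitary sparsifying transforms have also been sought by $\ell^4$-norm
maximization, with local optimality results for the DFT~\cite{Taner}.

Wang, Fang, Duan and Li~\cite{WangFang} proposed a single unitary dictionary
for all distances, namely the DFT matrix multiplied by a quadratic phase
mask. Its entries have constant modulus, so each atom is a beam that phase
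shifters can form, and it is applied with one fast Fourier transform. They
showed that a path from beyond the Fresnel distance occupies one block of
$\mathcal O(\sqrt N)$ coefficients, and deduced a block restricted isometry
property (RIP) from $\mathcal O(\sqrt N)$ pilots. The construction has since
been extended to wideband channels~\cite{Wideband} and to planar
arrays~\cite{ChenWang,WangWang}, always with a quadratic mask. We are not
aware of an earlier constant-modulus unitary dictionary that achieves
$o(\sqrt N)$, or of a result that determines the optimal order in this class.

In this paper, we show that the optimal order is $\sqrt N/\ln N$. The
improvement needs only a different mask. In place of one focusing distance,
our mask assigns a distance to each binary digit of the antenna position.
Wherever the user is, some scale of the array is nearly in focus, and the
spectra of the sub-arrays overlap heavily. The converse applies to every
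constant-modulus unitary matrix, whether or not it is related to the DFT. It
also accounts for the block structure: with $B\le N^{1/4}$ blocks the optimal
order is $\sqrt N/(1+\ln B)$.

The ideas behind the proofs come from harmonic analysis. The digit
construction is a form of the Besicovitch--Perron
tree~\cite{Schoenberg,Keich,Wolff}, whose logarithmic compression is optimal
by the work of C\'ordoba~\cite{Cordoba}. Arranging wave packets along such a
tree goes back to Fefferman~\cite{Fefferman}, and was used for Fourier
restriction in~\cite{Beckner}. Our converse combines the classical
fourth-moment method~\cite{Zygmund} with a high/low frequency splitting as
in~\cite{GSW}. We apply it to groups of orthonormal atoms, in the spirit
of~\cite{FLLS}. A related energy identity limits the depth of field of
cameras~\cite{Levin}. Our contribution is the dictionary, its finite-array
guarantee, and the matching bounds in all of the design parameters.

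Section~\ref{s2} formulates the problem. Section~\ref{s3} states the lower
bound, the construction and their extensions. Section~\ref{s4} treats the
block-RIP, and Section~\ref{s5} concludes. Proofs are given in the
appendices.

\section{System Model and Problem Formulation}\label{s2}
\subsection{System and Channel Model}
We use the setting of~\cite{WangFang}. A uniform linear array has $N$
antennas, spacing $d=\lambda/2$ and aperture $D=(N-1)d$. After $T$ pilots, a
user observes
\begin{align}
\bm y=\bm F\bm h+\bm w,\qquad
\bm h=\sum_{l=0}^{L-1}g_l\,\bm a(\theta_l,r_l),\label{model}
\end{align}
where $\bm F\in\mathbb C^{T\times N}$ and $\bm w$ is noise. Write
$\ee(x)\triangleq\exp(j2\pi x)$. For $n=0,\dots,N-1$, the exact steering
vector has entries
\begin{align}
a_n&=N^{-1/2}\,\ee\big(-(R(nd)-r)/\lambda\big),\label{exact}\\
R(y)&\triangleq\sqrt{r^2+y^2-2ry\sin\theta}.\notag
\end{align}
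Expanding $R$ to second order gives the vector $\bm c(\omega,q)$ with
\begin{align}
c_n=N^{-1/2}\,\ee\Big(\omega n-\frac{qn^2}{2N^2}\Big).\label{chirp}
\end{align}
Here $\omega=\frac12\sin\theta$ and $q=N^2d/(2\mu)$, where
$\mu=r/\cos^2\theta$ is the effective distance. The curvature $q$ is the
number of DFT bins swept by the local frequency across the array.

Let $Q\triangleq N^2d/(2r_{\min})$. The sources with
$r_{\min}\le r\le\infty$ fill the region
\begin{align}
\Omega_Q\triangleq\{(\omega,q):|\omega|\le\tfrac12,\
0\le q\le Q(1-4\omega^2)\},
\end{align}
whose area is $2Q/3$. When $r_{\min}$ is the Fresnel distance
$F_r=0.62\sqrt{D^3/\lambda}$, we have
\begin{align}
Q=\frac{\sqrt2\,N^2}{1.24\,(N-1)^{3/2}}\approx1.14\sqrt N.\label{QN}
\end{align}

\subsection{Problem Formulation}
In~\cite{WangFang}, a coefficient is counted if its magnitude exceeds a
threshold $\delta$. A unit vector has at most $\delta^{-2}$ such coefficients
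on any unitary matrix, so we compare dictionaries by retained energy instead.
Throughout, $0<\epsilon<1$ and $\eta\triangleq1-\epsilon$. A \emph{block} is
a cyclic interval of $\mathbb Z_N$, as in the patterns of~\cite{WangFang}.

\begin{definition}
A unit vector $\bm c$ is \emph{$(K,B,\epsilon)$-sparse} on a unitary matrix
$\bm U=[\bm u_0\ \cdots\ \bm u_{N-1}]$ if there is a union $S$ of at most $B$
blocks with $|S|\le K$ and
$\sum_{m\notin S}|\bm u_m^H\bm c|^2\le\epsilon$.
\end{definition}

The \emph{peak factor} of a matrix with $N$ rows and unit-norm columns is
$N\max_{n,m}|U_{nm}|^2$. It equals $1$ exactly for constant-modulus matrices,
and it never exceeds $N$.

\begin{definition}
For positive integers $B,\rho$ and real $P\ge1$, let $K^\star$ be the least
integer $K$ with the following property. There exist $\rho$ unitary matrices
of peak factor at most $P$ such that every $\bm c(\omega,q)$ with
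$(\omega,q)\in\Omega_Q$ is $(K,B,\epsilon)$-sparse on one of them.
\end{definition}

The dictionary of~\cite{WangFang} has $B=P=\rho=1$. Taking $B=N$ removes the
block constraint, and taking $P=N$ removes the peak constraint. Our objective
is to determine the order of $K^\star$.

\section{Optimal Block-Sparse Representation and Analysis}\label{s3}
Our results are expressed through the increasing concave function
\begin{align}
\Phi_P(x)&\triangleq\int_0^x\min\{1,P/z\}\,dz\notag\\
&=\begin{cases}x,&x\le P,\\ P\,(1+\ln(x/P)),&x>P.\end{cases}
\end{align}

\subsection{Coherence With Arbitrary Atoms}
We first bound the energy that a group of atoms can collect from the steering
vectors. Let $\mathcal R\triangleq[-\frac12,\frac12]\times[0,N]$.

\begin{proposition}\label{p1}
Let $\bm\Pi$ be the projector onto the span of $s$ orthonormal vectors of
peak factor at most $P$. For every real $H\ge1$ there is a continuous real
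function $E$ on $\mathcal R$ such that
\begin{align}
\|\bm\Pi\bm c(\omega,q)\|_2^2&\le\frac{3Hs}{N}+E(\omega,q),\label{low}\\
\iint_{\mathcal R}E^2\,d\omega\,dq&\le
\frac{2s^2}{N}\,\Phi_P\Big(\frac{N}{2sH}\Big).\label{high}
\end{align}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{a1}.\end{IEEEproof}

Summing over groups of consecutive atoms limits the set of sources that one
dictionary can serve.

\begin{theorem}\label{t1}
Let $\bm U$ be unitary with peak factor at most $P$, and let $K,B$ be
positive integers. The set $\mathcal G\subset\mathcal R$ of parameters for
which $\bm c(\omega,q)$ is $(K,B,\epsilon)$-sparse on $\bm U$ has area
\begin{align}
|\mathcal G|\le\frac{16K}{\eta^2}\,
\Phi_P\Big(\frac{6\min\{B,K\}}{\eta}\Big).
\end{align}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{a1}.\end{IEEEproof}

The obstruction thus concerns most sources. If $P=1$, $Q\le N$, $\epsilon$ is
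fixed and $K=o(Q/\ln Q)$, then $\mathcal G$ covers a vanishing fraction of
the area of $\Omega_Q$.

\subsection{A Kakeya Phase Mask}
Fix an integer $J\ge0$. Put $M\triangleq2^J$, $\Delta\triangleq Q/(J+2)$, and
\begin{align}
q_k\triangleq\begin{cases}(k-1)\Delta,&1\le k\le J,\\
(J+1)\Delta,&k>J.\end{cases}
\end{align}
Write $x\in[0,1)$ in binary as $x=\sum_{k\ge1}x_k2^{-k}$, using the
terminating expansion when there is one. Define
\begin{align}
\psi(x)\triangleq\sum_{k\ge1}q_kx_k2^{-k},\quad
b_n\triangleq\ee\Big(-\int_0^{n/N}\!\psi(x)\,dx\Big).\label{mask}
\end{align}
The proposed dictionary is
\begin{align}
\bm U_J\triangleq\mathrm{diag}(\bm b)\,\bm D,\qquad
D_{nm}=N^{-1/2}\,\ee(nm/N).
\end{align}
It is unitary and has constant modulus. The function $\psi$ is affine, with
slope $(J+1)\Delta$, on each dyadic interval of length $1/M$. For $J=0$ we
obtain the dictionary of~\cite{WangFang} with $\mu=2r_{\min}$, up to a shift
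of the angular grid.

After the mask is removed from $\bm c(\omega,q)$, the local frequency at
position $x=n/N$, measured in bins, is
\begin{align}
N\omega+\psi(x)-qx=N\omega+\sum_{k\ge1}(q_k-q)x_k2^{-k}.\label{freq}
\end{align}
The next result shows that these values lie in a small set for every $q$.

\begin{proposition}\label{p2}
For each $q\in[0,Q]$ there is $i\in\{1,\dots,J+1\}$ such that
\begin{align}
\sum_{k\ge i}|q_k-q|\,2^{-k}\le2^{1-i}\Delta.\label{tail}
\end{align}
Consequently, the values~\eqref{freq} lie in at most $M$ intervals of total
length at most $\Delta$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{a2}.\end{IEEEproof}

\begin{theorem}\label{t2}
For all $N\ge1$, $Q>0$, $J\ge0$, $\omega\in\mathbb R$ and $q\in[0,Q]$, the
vector $\bm c(\omega,q)$ is $(K,2^J,\epsilon)$-sparse on $\bm U_J$ with
\begin{align}
K=\frac{Q}{J+2}+\frac{4\cdot8^J}{\epsilon}.\label{upper}
\end{align}
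\end{theorem}
\begin{IEEEproof}See Appendix~\ref{a2}.\end{IEEEproof}

With $1,2,4,8,\dots$ blocks, the leading term of~\eqref{upper} is
$Q/2,Q/3,Q/4,Q/5,\dots$. The second term accounts for leakage.

\begin{remark}
The gain requires $Q$ to be large compared with $1/\epsilon$. For $N=256$ and
$r_{\min}=F_r$ we have $Q\approx18$, and~\eqref{upper} is smallest at $J=0$.
We claim no improvement at that array size.
\end{remark}

\subsection{The Optimal Sparsity Level}
Using the mask on sub-arrays matches Theorem~\ref{t1} over the whole range of
parameters.

\begin{theorem}\label{t3}
Let $1\le\rho\le Q\le N$, $B\ge1$ and $P\ge1$. Put $Q'\triangleq Q/\rho$ and
$B'\triangleq\min\{B,\sqrt{Q'}\}$. Then
\begin{align}
\frac{\eta^3}{288}\cdot\frac{Q'}{\Phi_P(B')}\le K^\star\le
\frac{96}{\epsilon}\cdot\frac{Q'}{\Phi_P(B')}.\label{law}
\end{align}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{a3}.\end{IEEEproof}

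\begin{corollary}\label{c1}
Let $r_{\min}=F_r$ and $\rho=1$, and fix $\epsilon$.
\begin{enumerate}
\item If $B=1$, then $K^\star=\Theta(\sqrt N)$ for every $P$.
\item If $P=1$ and $B\le N^{1/4}$, then
$K^\star=\Theta(\sqrt N/(1+\ln B))$.
\item If $P=1$ and $B=N$, then for all sufficiently large $N$,
\begin{align}
0.76\,\eta^2\frac{\sqrt N}{\ln N}\le K^\star\le4.75\frac{\sqrt N}{\ln N}.
\end{align}
\end{enumerate}
In each case the upper bound is achieved by some $\bm U_J$.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{a3}.\end{IEEEproof}

The first statement says that the dictionary of~\cite{WangFang} is
order-optimal among all unitary matrices for single-block representations.
By~\eqref{law}, a single unitary dictionary can save a factor $N^\alpha$,
$\alpha>0$, only if it has both $B=\Omega(N^\alpha)$ and
$P=\Omega(N^\alpha/\ln N)$.

\begin{remark}\label{r2}
The lower bound extends to non-orthogonal dictionaries, such as the
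polar-domain one, if the coefficients are bounded. Let $\bm A$ have
$\rho N\ge N$ unit-norm constant-modulus columns, and let $Q\le N$ and
$\nu\ge1$. Suppose that every $\bm c(\omega,q)$ with $(\omega,q)\in\Omega_Q$
has a $K$-sparse $\bm x$ with $\|\bm c-\bm A\bm x\|_2^2\le\epsilon$ and
$\|\bm x\|_2\le\nu$. Then $\rho K(1+\ln K)=\Omega(Q)$, with a constant
depending only on $\epsilon$ and $\nu$. This is shown in Appendix~\ref{a1}.
\end{remark}

\subsection{Exact Spherical Waves}
At the Fresnel distance, the phase error of~\eqref{chirp} does not vanish as
$N$ grows. It does not, however, change the optimal orders.

\begin{proposition}\label{p3}
Let $r_{\min}=F_r$ and $N\ge22$. Every exact steering vector
$\bm a(\theta,r)$ with $r\ge F_r$ is $(K,2^J,\epsilon)$-sparse on $\bm U_J$
with $K=Q/(J+2)+34\cdot8^J/\epsilon$. Moreover, the three orders of growth in
Corollary~\ref{c1} remain valid when $K^\star$ is defined with these exact
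vectors, with constants depending on $\epsilon$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{a4}.\end{IEEEproof}

\subsection{Planar Arrays}
Consider a square half-wavelength array with $N=N_1^2$ antennas indexed by
$\bm n\in\{0,\dots,N_1-1\}^2$. A source at distance $r\ge r_{\min}$ has
direction cosines $\bm\zeta\in\mathbb R^2$ with $\|\bm\zeta\|_2\le1$. Its
second-order steering vector is
\begin{align}
c_{\bm n}&=\frac1{N_1}\,\ee\Big(\frac{\bm\zeta^T\bm n}{2}
-\frac{\bm n^T\bm G\bm n}{2N_1^2}\Big),\label{upa}\\
\bm G&\triangleq\frac{N_1^2d}{2r}\,(\bm I-\bm\zeta\bm\zeta^T).\notag
\end{align}
Let $Q_1\triangleq N_1^2d/(2r_{\min})$. We consider all dictionaries
$\mathrm{diag}(\tilde{\bm b})(\bm D\otimes\bm D)$, where $\bm D$ has size
$N_1$ and $\tilde{\bm b}$ is any unit-modulus mask, separable or not. Let
$K_2^\star$ be the least $K$ such that, on some such dictionary, every
vector~\eqref{upa} has energy at least $\eta$ in $K$ coefficients.

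\begin{theorem}\label{t4}
For $2\le Q_1\le N_1$,
\begin{align}
\frac{\eta^2Q_1^2}{128\,(1+\ln Q_1)}\le K_2^\star\le
\frac{C_\epsilon\,Q_1^2}{1+\ln Q_1},
\end{align}
where $C_\epsilon$ depends only on $\epsilon$. The upper bound is achieved by
a mask $\bm b\otimes\bm b$ with $\bm b$ as in~\eqref{mask}.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{a5}.\end{IEEEproof}

When $r_{\min}$ is the Fresnel distance of the array,
$Q_1=\Theta(\sqrt{N_1})$, so again $K_2^\star=\Theta(\sqrt N/\ln N)$.

\begin{remark}
In~\cite{ChenWang}, the off-diagonal entry of $\bm G$ is neglected. The
vector~\eqref{upa} then becomes a Kronecker product, and Theorem~\ref{t2}
applied to each factor gives $\mathcal O(Q_1^2/\ln^2Q_1)$ coefficients.
Theorem~\ref{t4} shows that no mask achieves this second logarithm once the
cross term is restored.
\end{remark}

\section{Channel Estimation and RIP Condition Analysis}\label{s4}
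We return to the linear array with $r_{\min}=F_r$. With
$\bm\Psi\triangleq\bm F\bm U_J$ and $\bm\beta\triangleq\bm U_J^H\bm h$, the
model~\eqref{model} reads $\bm y=\bm\Psi\bm\beta+\bm w$. Let $\Sigma(K,B)$ be
the set of vectors supported on a union of at most $B$ blocks of total size
at most $K$.

\begin{definition}
A matrix $\bm\Psi$ has the block-RIP on $\Sigma(K,B)$ with constant
$\xi\in(0,1)$ if
$\big|\|\bm\Psi\bm x\|_2^2-\|\bm x\|_2^2\big|\le\xi\|\bm x\|_2^2$ for all
$\bm x\in\Sigma(K,B)$.
\end{definition}

No partition into blocks is fixed in advance. The following result combines
Proposition~\ref{p3} with the standard argument for unions of
subspaces~\cite{Blumensath}.

\begin{theorem}\label{t5}
Let $N\ge22$, $J=\lfloor\frac18\log_2Q\rfloor$ and $K=Q/(J+2)+34Q^{7/8}$. For
every channel~\eqref{model} with all $r_l\ge F_r$, the vector $\bm\beta$ is
within Euclidean distance $Q^{-1/4}\sum_l|g_l|$ of $\Sigma(LK,LM)$. Let
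$\bm F$ have i.i.d.\ $\mathcal{CN}(0,1/T)$ entries, and let $\kappa>0$. There
is an absolute constant $C$ such that, if
\begin{align}
T\ge\frac{C}{\xi^2}\Big(\frac{L\sqrt N}{\ln N}+\kappa\Big),\label{pilots}
\end{align}
then $\bm\Psi$ has the block-RIP on $\Sigma(2LK,2LM)$ with constant $\xi$,
with probability at least $1-\exp(-\kappa)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{a6}.\end{IEEEproof}

The dependence on $N$ in~\eqref{pilots} is optimal for this approach. Indeed,
for an integer $K\le N$ the set $\Sigma(K,B)$ contains a subspace of
dimension $K$, so the block-RIP forces $T\ge K$ for any pilots. Suppose that
$\Sigma(K,B)$ approximates every single path to a fixed accuracy on some
constant-modulus unitary dictionary. Proposition~\ref{p3} then gives
$T=\Omega(\sqrt N/\ln N)$. This limit does not apply to estimators that use
the parametric form of the paths.

\section{Conclusions}\label{s5}
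We determined how far the $\sqrt N$ sparsity level of~\cite{WangFang} can be
reduced for sources beyond the Fresnel distance at fixed accuracy. For one
block, it is order-optimal among all unitary dictionaries. Among
constant-modulus unitary dictionaries, it can be improved by a factor of
order $\ln N$ and no more, and a Kakeya phase mask realizes this factor. The
leading constant remains open, as does the performance of such masks at
practical array sizes.

\appendices

\section{Proofs of Proposition~\ref{p1} and Theorem~\ref{t1}}\label{a1}
\subsection{Proof of Proposition~\ref{p1}}
Grouping the terms of $\bm c^H\bm\Pi\bm c$ by diagonals gives
$\|\bm\Pi\bm c\|_2^2=\sum_{|\ell|<N}A_\ell(q)\,\ee(-\omega\ell)$, where
\begin{align}
A_\ell(q)=\frac1N\,\ee\Big(\frac{q\ell^2}{2N^2}\Big)
\sum_n\Pi_{n+\ell,n}\,\ee\Big(\frac{q\ell n}{N^2}\Big).\label{Al}
\end{align}
Put $w_\ell\triangleq\sum_n|\Pi_{n+\ell,n}|^2$. We have
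$|\Pi_{n'n}|^2\le\Pi_{n'n'}\Pi_{nn}$, $\Pi_{nn}\le Ps/N$ and
$\mathrm{tr}\,\bm\Pi=\|\bm\Pi\|_F^2=s$. Hence
\begin{align}
|A_\ell(q)|\le\frac sN,\qquad w_\ell\le\frac{Ps^2}{N},\qquad
\sum_\ell w_\ell=s,\label{w}
\end{align}
where the first bound uses the Cauchy--Schwarz inequality.

Let $E\triangleq\sum_{|\ell|\ge H}A_\ell(q)\,\ee(-\omega\ell)$. It is real
because $A_{-\ell}=\overline{A_\ell}$. At most $2H+1\le3H$ terms have been
omitted, which proves~\eqref{low}.

For $\ell\ne0$, the sum in~\eqref{Al} has period $N^2/|\ell|\ge N$ in $q$.
Parseval's identity over one period gives
$\int_0^N|A_\ell|^2dq\le w_\ell/|\ell|$. Parseval's identity in $\omega$
and~\eqref{w} then yield
\begin{align}
\iint_{\mathcal R}E^2&\le\sum_{|\ell|\ge H}\frac{w_\ell}{|\ell|}
=\int_0^{1/H}\sum_{H\le|\ell|\le1/y}w_\ell\,dy\notag\\
&\le\int_0^{1/H}\min\Big\{s,\frac{2Ps^2}{Ny}\Big\}\,dy.
\end{align}
The substitution $y=2sz/N$ gives~\eqref{high}.

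\subsection{Proof of Theorem~\ref{t1}}
A set of at most $K$ indices is a union of at most $K$ blocks, so we may
assume $B\le K$. If $K>\eta N/12$, the claim follows from
$|\mathcal G|\le N$. Otherwise put
\[
H=\frac{\eta N}{12K}\ge1,\qquad s=\lceil K/B\rceil .
\]
For each $i\in\mathbb Z_N$, apply Proposition~\ref{p1} to the window of atoms
$\bm u_i,\dots,\bm u_{i+s-1}$. Denote the resulting projector and function by
$\bm\Pi_i$ and $E_i$.

Fix $(\omega,q)\in\mathcal G$ with index set $S$, and let $I$ be the set of
windows that meet $S$. A block of length $t$ meets at most $t+s-1$ windows,
so $|I|\le K+B(s-1)\le2K$. Each index of $S$ lies in $s$ windows. Therefore
\[
s\eta\le\sum_{i\in I}\|\bm\Pi_i\bm c\|_2^2
\le\frac{s\eta}{2}+\sum_{i\in I}E_i .
\]
By the Cauchy--Schwarz inequality,
$\sum_{i\in\mathbb Z_N}E_i^2\ge s^2\eta^2/(8K)$ on the closed set
$\mathcal G$. Integrating and using~\eqref{high}, we obtain
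\[
|\mathcal G|\,\frac{s^2\eta^2}{8K}\le
2s^2\,\Phi_P\Big(\frac{6K}{\eta s}\Big).
\]
Since $K/s\le B$, the theorem follows.

\subsection{Proof of Remark~\ref{r2}}
We have $|\bm c^H\bm A\bm x|\ge1-\sqrt\epsilon$. The squared inner products
of $\bm c$ with the selected atoms therefore sum to at least
$\eta'=(1-\sqrt\epsilon)^2/\nu^2$. Repeat the preceding proof with $s=1$,
which needs no orthogonality, and sum over the $\rho N$ atoms. This gives
$2Q/3\le16\rho K\,\Phi_1(6K/\eta')/\eta'^2$.

\section{Proofs of Proposition~\ref{p2} and Theorem~\ref{t2}}\label{a2}
\subsection{Proof of Proposition~\ref{p2}}
If $q\ge J\Delta$, take $i=J+1$. Then $|q_k-q|\le\Delta$ for all $k\ge i$,
and~\eqref{tail} holds.

Otherwise write $q=(i-1+t)\Delta$ with $1\le i\le J$ and $0\le t<1$. Then
$q-q_i=t\Delta$, and $q_k>q$ for $k>i$. We use the identity
$\sum_{k>m}(k-1)2^{-k}=(m+1)2^{-m}$, first with $m=J$ and then with $m=i$.
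It gives
\[
\sum_{k>i}q_k2^{-k}=\Delta\sum_{k>i}(k-1)2^{-k}=(i+1)2^{-i}\Delta .
\]
Hence the left side of~\eqref{tail} equals
\[
2^{-i}\Delta\,\big[t+(i+1)-(i-1+t)\big]=2^{1-i}\Delta .
\]
Finally, each of the $2^{i-1}\le M$ choices of $x_1,\dots,x_{i-1}$
confines~\eqref{freq} to an interval of length $2^{1-i}\Delta$.

\subsection{A Leakage Bound}
We use the Kusmin--Landau inequality~\cite{Mordell}. It states that if $f$ is
continuously differentiable on an interval $I$, and $f'$ is monotone and
stays at distance at least $\vartheta>0$ from the integers, then
$|\sum_{n\in I}\ee(f(n))|\le\cot(\pi\vartheta/2)\le2/(\pi\vartheta)$.

\begin{proposition}\label{p4}
Let $\phi$ have a continuous monotone derivative on a bounded interval $I$,
and let $V$ be an interval containing $N\phi'(I)$. For $W\ge1$, let $Z$ be
the set of $m\in\mathbb Z_N$ at distance at least $W$ from $V$ modulo $N$.
Then
\begin{align}
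\sum_{m\in Z}\Big|\frac1N\sum_{n\in I}
\ee\Big(\phi(n)-\frac{mn}{N}\Big)\Big|^2\le\frac1{W-1/2}.
\end{align}
\end{proposition}
\begin{IEEEproof}
By the Kusmin--Landau inequality, a bin at distance $t$ from $V$ contributes
at most $4/(\pi t)^2$. For each integer $k\ge0$, at most two bins have their
distance in $[W+k,W+k+1)$. The sum is thus at most
$(8/\pi^2)\sum_{k\ge0}(W+k)^{-2}\le\int_{W-1/2}^\infty t^{-2}dt$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{t2}}
The $m$th entry of $\bm U_J^H\bm c$ is $\frac1N\sum_n\ee(\phi(n)-mn/N)$,
where
\[
\phi(t)=\omega t+\int_0^{t/N}\big(\psi(x)-qx\big)\,dx .
\]
Split this sum into $M$ pieces according to the first $J$ digits of $n/N$. On
each piece $N\phi'$ is affine and is given by~\eqref{freq}. Its range is an
interval inside the union $\mathcal V$ of the intervals of
Proposition~\ref{p2}.

Let $W=M^2/\epsilon+1/2$, and let $S$ be the set of bins at distance less
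than $W$ from $\mathcal V$ modulo $N$. Then $S$ is a union of at most $M$
blocks, and
\[
|S|\le\Delta+M(2W+1)\le\Delta+4M^3/\epsilon .
\]
By Proposition~\ref{p4}, the contribution of each piece has norm at most
$\sqrt\epsilon/M$ outside $S$. The triangle inequality completes the proof.

\section{Proofs of Theorem~\ref{t3} and Corollary~\ref{c1}}\label{a3}
Put $p_0\triangleq\min\{P,B'\}\ge1$, so that
\begin{align}
\Phi_P(B')=p_0\big(1+\ln(B'/p_0)\big).\label{p0}
\end{align}

\subsection{Lower Bound}
Let $K=K^\star$. The $\rho$ sets given by Theorem~\ref{t1} cover $\Omega_Q$,
which has area $2Q/3$. Concavity gives $\Phi_P(tx)\le t\Phi_P(x)$ for
$t\ge1$. Hence
\begin{align}
K\,\Phi_P(\min\{B,K\})\ge\eta^3Q'/144.\label{impl}
\end{align}
This proves the claim if $\min\{B,K\}\le B'$. By~\eqref{p0}, the claim also
holds if $K\ge Q'/p_0$. In the remaining case $B'=\sqrt{Q'}<K<Q'/p_0$. It
follows that $p_0=P<B'$ and $K/P<(B'/P)^2$. Thus $\Phi_P(K)\le2\Phi_P(B')$,
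and~\eqref{impl} again gives the claim.

\subsection{Upper Bound}
Multiplying the $n$th row of a dictionary by $\ee(-q_0n^2/(2N^2))$ shifts the
curvatures that it serves by $q_0$. It therefore suffices to serve all real
$\omega$ and all $q\in[0,Q']$ with one dictionary. Choose
\[
p=\max\{1,\lfloor p_0/2\rfloor\},\quad y=B'/p,\quad
J=\lfloor\tfrac12\log_2y\rfloor .
\]
Then $p_0/4\le p\le p_0$ and $M^2\le y$. Cut the array into $p$ consecutive
sub-arrays of nearly equal sizes, which lie in $[N/(2p),2N/p]$. On a
sub-array of size $N'$, the vector $\bm c(\omega,q)$ is proportional to a
vector~\eqref{chirp} of length $N'$ with curvature $q(N'/N)^2\le4Q'/p^2$. On
each sub-array we use the dictionary of Theorem~\ref{t2}, with $4Q'/p^2$ in
place of $Q$. The resulting block-diagonal matrix is unitary, and each
sub-array loses at most a fraction $\epsilon$ of its energy.

If $p=1$, the peak factor is $1$ and there are at most $M\le B$ blocks. If
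$p\ge2$, the peak factor is at most $2p\le P$. In that case each sub-array
contributes at most $M+1$ blocks, since one cyclic block may split in two. We
also have $y\ge2$ and $M^2\le y$, so $M+1\le y$. There are thus at most
$py\le B$ blocks in total.

Since $J+2\le2M$, we have $(J+2)M^3\le2y^2\le2Q'/p^2$. The number of
coefficients is therefore at most
\[
p\Big(\frac{4Q'}{p^2(J+2)}+\frac{4M^3}{\epsilon}\Big)
\le\frac{12\,Q'}{\epsilon\,p\,(J+2)} .
\]
Finally, $J+2\ge\frac12(1+\ln(B'/p_0))$. By~\eqref{p0},
$p(J+2)\ge\Phi_P(B')/8$, which proves Theorem~\ref{t3}.

\subsection{Proof of Corollary~\ref{c1}}
The lower bounds in the first two statements follow from~\eqref{law}
and~\eqref{QN}. The upper bounds follow from Theorem~\ref{t2} with
$J=\lfloor\frac12\log_2B'\rfloor$.

For the third statement, let $2^J$ be the largest power of two not exceeding
$(Q/\ln^2Q)^{1/3}$. Theorem~\ref{t2} gives
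$K^\star\le(3\ln2+o(1))Q/\ln Q$. In particular, $K=K^\star\le Q$ for large
$N$.

Now fix $0<\tau<\eta$. Apply Proposition~\ref{p1} to each atom, with $s=1$
and $H=\tau N/(3K)$, which is at least $1$ for large $N$. At each point of
$\Omega_Q$, the functions $E_m$ of the selected atoms sum to at least
$\eta-\tau$. Hence $\sum_mE_m^2\ge(\eta-\tau)^2/K$, and integration gives
\[
\frac{2Q}{3}\cdot\frac{(\eta-\tau)^2}{K}\le
2\Big(1+\ln\frac{3K}{2\tau}\Big).
\]
As $\tau$ is arbitrary, $K^\star\ge(\eta^2/3-o(1))Q/\ln Q$. By~\eqref{QN},
$Q/\ln Q\sim c_0\sqrt N/\ln N$ with $c_0=2\sqrt2/1.24$. It remains to note
that $c_0/3>0.76$ and $3c_0\ln2<4.75$.

\section{Proof of Proposition~\ref{p3}}\label{a4}
We have $F_r^2=0.1922(N-1)D^2$. For $N\ge22$ and $r\ge F_r$, this gives
$R(y)\ge r/2$ on $[0,D]$. Differentiation shows that $|R'|\le1$ and
\[
R''=\frac{r^2\cos^2\theta}{R^3},\qquad
|R'''|=\frac{3|R'|(1-R'^2)}{R^2}\le\frac5{r^2}.
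\]
Write $a_n=c_n\,\ee(\chi(n))$, where $-\lambda\chi(t)$ is the second-order
Taylor remainder of $R$ at $y=td$. On $[0,N-1]$,
\begin{align}
2\pi|\chi|&\le\frac{5\pi D^3}{3\lambda r^2}\le14\Big(\frac{F_r}{r}\Big)^2,
\label{chi0}\\
N|\chi'|&\le\frac{5ND^2}{4r^2}\le7.\label{chi1}
\end{align}

For the upper bound, repeat the proof of Theorem~\ref{t2} with the phase
$\phi+\chi$ on $[0,N-1]$. On each of the $M$ pieces, its second derivative is
a constant minus $d^2R''(td)/\lambda$. Since $R$ is convex and positive,
$R''$ is unimodal. Each piece therefore splits into at most three intervals
on which $(\phi+\chi)'$ is monotone. By~\eqref{chi1}, the local frequency
stays within $7$ bins of $\mathcal V$. Take $W=9M^2/\epsilon+1/2$ and keep
the bins within $W+7$ of $\mathcal V$. Each of the at most $3M$ intervals
leaks a norm of at most $\sqrt\epsilon/(3M)$. The kept bins form at most $M$
blocks, and their number is at most
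$\Delta+M(2W+15)\le\Delta+34M^3/\epsilon$. The choices of $J$ made for
Corollary~\ref{c1} now give the three upper orders.

For the lower bounds, choose $\gamma>1$ with $14/\gamma^2=\sqrt\eta/2$. If
$r\ge\gamma F_r$, then $\|\bm a-\bm c\|_2\le\sqrt\eta/2$ by~\eqref{chi0}. Any
orthonormal atoms that capture energy $\eta$ of $\bm a$ thus capture energy
at least $\eta/4$ of $\bm c$. These sources fill $\Omega_{Q/\gamma}$. For
large $N$, Theorem~\ref{t3} applies with $Q/\gamma$ and $\eta/4$ in place of
$Q$ and $\eta$, and it gives the same three orders.

\section{Proof of Theorem~\ref{t4}}\label{a5}
\subsection{Lower Bound}
Let $\beta_{\bm m}$ be the coefficients of~\eqref{upa}. Let
$\Gamma_{\bm\ell}$, for $\|\bm\ell\|_\infty<N_1$, be the aperiodic
autocorrelation of the sequence $\tilde b_{\bm n}^*c_{\bm n}$. Then
\begin{align}
|\Gamma_{\bm\ell}|=\frac1{N_1^2}\Big|\sum_{\bm n}
\tilde b_{\bm n+\bm\ell}^*\,\tilde b_{\bm n}\,
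\ee\Big(-\frac{\bm n^T\bm G\bm\ell}{N_1^2}\Big)\Big|\le1,\label{Gam}
\end{align}
which depends on the source only through $\bm G$. Each residue class modulo
$N_1$ contains at most four lags. If $K$ coefficients carry energy $\eta$,
the Cauchy--Schwarz inequality and Parseval's identity give
\begin{align}
\frac{\eta^2}{K}\le\sum_{\bm m}|\beta_{\bm m}|^4\le
\frac4{N_1^2}\sum_{\bm\ell}|\Gamma_{\bm\ell}|^2.\label{four}
\end{align}

Every symmetric $\bm G$ with $\bm0\preceq\bm G\preceq Q_1\bm I$ arises from a
source. Its larger eigenvalue determines $r$, and its smaller eigenvalue and
the corresponding eigenvector determine a suitable $\bm\zeta$. We may
therefore average~\eqref{four} over independent uniform entries
$G_{11},G_{22}\in[Q_1/4,3Q_1/4]$ and $G_{12}\in[-Q_1/4,Q_1/4]$.

Let $\bm\ell\ne\bm0$, and assume by symmetry that $|\ell_1|\ge|\ell_2|$. For
fixed $G_{22}$, the map $(G_{11},G_{12})\mapsto\bm G\bm\ell/N_1^2$ is affine
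with determinant $\ell_1^2/N_1^4$. Its image lies in a square of side
$Q_1|\ell_1|/N_1^2<1$. Parseval's identity on a unit square, applied
to~\eqref{Gam}, gives
\[
\mathbb E|\Gamma_{\bm\ell}|^2\le
\frac4{Q_1^2}\cdot\frac{N_1^4}{\ell_1^2}\cdot\frac1{N_1^2}
=\frac{H^2}{\|\bm\ell\|_\infty^2},
\]
where $H=2N_1/Q_1\in[2,N_1]$. There are $8k$ lags with
$\|\bm\ell\|_\infty=k$. Using $|\Gamma_{\bm\ell}|\le1$ for $k\le H$, we get
\begin{align*}
\sum_{\bm\ell}\mathbb E|\Gamma_{\bm\ell}|^2
&\le(2H+1)^2+8H^2\Big(\frac12+\ln\frac{Q_1}2\Big)\\
&\le8H^2(1+\ln Q_1).
\end{align*}
Substituting this into~\eqref{four} proves the lower bound.

\subsection{Upper Bound}
Let $M=2^J$ be the largest power of two with $M^{10}\le Q_1$. Construct
$\bm b$ by~\eqref{mask} with $(N_1,Q_1)$ in place of $(N,Q)$. With the mask
$\bm b\otimes\bm b$ removed, the local frequency at $\bm x\in[0,1)^2$ is
\begin{align}
\frac{N_1\bm\zeta}2+\sum_{k\ge1}2^{-k}(q_k\bm I-\bm G)\bm x_k,\label{freq2}
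\end{align}
where $\bm x_k\in\{0,1\}^2$ holds the $k$th digits of the two coordinates.

Let $\bm v,\bm v'$ be orthonormal eigenvectors of $\bm G$, with eigenvalues
$q,q'\in[0,Q_1]$. Take $i$ from Proposition~\ref{p2} for $q$. Each of
$\bm v^T\bm x_k$ and $\bm v'^T\bm x_k$ ranges within an interval of length
$\sqrt2$. Fix $\bm x_1,\dots,\bm x_{i-1}$, and use~\eqref{tail} along
$\bm v$ and $|q_k-q'|\le Q_1$ along $\bm v'$. This shows that the range
$\mathcal V$ of~\eqref{freq2} is covered by $4^{i-1}$ rectangles with sides
$\sqrt2\,2^{1-i}\Delta$ and $\sqrt2\,2^{1-i}Q_1$.

To control leakage, cut $[0,1)^2$ into $M^4$ dyadic squares of side $M^{-2}$.
On each square,~\eqref{freq2} is affine with linear part
$(J+1)\Delta\bm I-\bm G$, whose norm is at most $Q_1$. The range on that
square thus has an axis-parallel bounding box with sides at most
$\sqrt2Q_1/M^2$. Enlarge this box by $W=2M^8/\epsilon+1/2$ on every side.

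Apply Proposition~\ref{p4} to each row of the square, with Parseval's
identity in the other coordinate, and then do the same for the columns. The
contribution of the square has energy at most $2/(W-1/2)=\epsilon/M^8$
outside its enlarged box, taken modulo $N_1$. By the triangle inequality, the
total energy outside the union of the enlarged boxes is at most $\epsilon$.

It remains to count the integer points in this union. The unit squares
centered at these points lie within distance $t=\sqrt2W+2Q_1/M^2+1$ of
$\mathcal V$. Since $2^{i-1}\le M$, their number is at most
\begin{align*}
&4^{i-1}\big(\sqrt2\,2^{1-i}\Delta+2t\big)\big(\sqrt2\,2^{1-i}Q_1+2t\big)\\
&\qquad\le\big(\sqrt2\,\Delta+2Mt\big)\big(\sqrt2\,Q_1+2Mt\big).
\end{align*}
From $M^{10}\le Q_1$ and $J+2\le2M$ we obtain
$Mt=\mathcal O(Q_1/(\epsilon M))=\mathcal O(\Delta/\epsilon)$. The count is
therefore $\mathcal O(Q_1\Delta/\epsilon^2)$. Finally, $\Delta=Q_1/(J+2)$ and
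$J+2\ge1+\frac1{10}\log_2Q_1$, which completes the proof.

\section{Proof of Theorem~\ref{t5}}\label{a6}
Apply Proposition~\ref{p3} to each path with $\epsilon=Q^{-1/2}$. Since
$8^J/\epsilon\le Q^{7/8}$, the approximation claim follows from the triangle
inequality.

As $\bm U_J$ is unitary, $\bm\Psi$ has the same distribution as $\bm F$. For
a fixed unit vector $\bm x$, $\|\bm\Psi\bm x\|_2^2$ is the mean of $T$
independent unit exponential variables. Bernstein's inequality and a
$\frac14$-net of the unit sphere~\cite[proof of Thm.~4.6.1]{Vershynin} give,
for each index set $S$,
\[
\Pr\big(\|\bm\Psi_S^H\bm\Psi_S-\bm I\|>\xi\big)\le
2\cdot9^{2|S|}\exp(-c\,\xi^2T),
\]
with an absolute constant $c>0$. There are at most $(N^2+1)^{2LM}$ unions of
at most $2LM$ blocks. By the union bound, it suffices that
$T\ge C'\xi^{-2}(LK+LM\ln N+\kappa)$ for an absolute constant $C'$. Since
$K=\mathcal O(\sqrt N/\ln N)$ and $M=\mathcal O(N^{1/16})$, this condition
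follows from~\eqref{pilots}.

\end{document}
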